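\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SigHat}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Eigenvalue Shrinkage from Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp results on covariance estimation usually require Gaussian data, or a model close to it. Under moment conditions alone, the known guarantees have unspecified constants. We show that four moments suffice to attain the Gaussian constants. We observe $n$ i.i.d.\ vectors in $\mathbb R^p$, with $n,p\to\infty$ at arbitrary relative rates and $\gamma=p/n$. We assume that $\E\ip xu^4\le L$ for all unit vectors $u$ and that $\E|x|^2xx'\preceq Kp\,I$, where $K$ and $L$ are constants. The coordinates may be arbitrarily dependent.

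For general $\Sigma=\E xx'$, a closed-form estimator that uses $K$ has operator norm error at most $(2+o(1))\sqrt{K\gamma}$, with probability tending to one.

In the spiked model, with $o(p)$ elevated spikes $1+\tau_i\sqrt\gamma$ and bounded $\tau_i$, a second estimator uses only the number of spikes. It finds a low-dimensional subspace carrying at least a fraction $1-K/\tau_i^2-o(1)$ of each spike direction. Its asymptotic Frobenius risk is at most the optimal Gaussian risk of Donoho and Feldman at sample size $n/K$.

As $\gamma\to0$, for $K>1$ and $L\ge3K$, no estimator improves either bound; in the spiked model we prove this for finitely many distinct spikes. Gaussian data are therefore least favorable in the semicircle limit. The proofs construct a resolvent that is an exact matrix martingale, and lose no logarithmic factors.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\mathbb R^p$. We wish to estimate $\Sigma=\E xx'$, the covariance when $x$ is centered. Write $S=n^{-1}\sum_kx_kx_k'$ and $\gamma=p/n$. Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_N$ are the operator, Frobenius and nuclear norms, and $\preceq$ is the semidefinite order.

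\subsection{The Gaussian Benchmarks}

For Gaussian data with $\Sigma$ near the identity and $\gamma\to0$, the spectrum of $\gamma^{-1/2}(S-\Sigma)$ follows the semicircle law on $[-2,2]$ \cite{BY}. Donoho and Feldman \cite{DF} study the spiked model on this scale,
\begin{equation}\label{spiked}
\Sigma=I+\sqrt\gamma\,\Theta,\qquad \Theta=\sum_{i=1}^r\tau_iu_iu_i',\qquad \tau_i\ge0,
\end{equation}
with orthonormal $u_i$. Three numbers summarize the Gaussian theory.
\begin{enumerate}
\item \emph{Edge.} The operator norm error of $S$ is about $2\sqrt\gamma$.
\item \emph{Overlap.} The squared cosine between $u_i$ and its empirical counterpart tends to $(1-\tau_i^{-2})_+$. The threshold $\tau=1$ is the BBP transition \cite{BBP,Paul}.
\item \emph{Optimal loss.} The best shrinkage rule has squared Frobenius loss about $\gamma\sum_i\cL_1(\tau_i)$, where
\begin{equation}\label{LK}
\cL_K(\tau)=\tau^2\big(1-(1-K/\tau^2)_+^2\big)=
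\begin{cases}\tau^2&\tau\le\sqrt K,\\ 2K-K^2/\tau^2&\tau>\sqrt K.\end{cases}
\end{equation}
\end{enumerate}
They also show that one rule is optimal across the different growth rates of $p$ and $n$. A practitioner thus need not choose an asymptotic framework.

\subsection{Which Distribution Should Be Assumed?}\label{sec:example}

The practitioner must still trust the Gaussian model, and a large sample does not make this safe. Signal and noise both have size $\sqrt\gamma$, so the fourth moments of $x$ matter at leading order however small $\gamma$ is.

For example, let $\gamma\to0$ and let $(g,h)$ be standard normal in $\mathbb R^{p-1}\times\mathbb R$. Let $x$ equal $\sqrt2\,(g,0)$ or $\sqrt2\,(0,(1+\tau\sqrt\gamma)^{1/2}h)$, with equal probability. Then (\ref{spiked}) holds with $r=1$ and $u_1=e_p$, and $S$ is block diagonal. Its last entry is $1+(\tau+o_P(1))\sqrt\gamma$. By the semicircle law, its first block has an eigenvalue at least $1+(2\sqrt2-o_P(1))\sqrt\gamma$. For $\tau<2\sqrt2$, the leading eigenvector of $S$ is therefore orthogonal to $u_1$ with probability tending to one. Shrinking its eigenvalue cannot help.

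We ask what can be guaranteed for \emph{every} distribution with bounded fourth moments. The answer depends on one parameter, a bound $K$ on $p^{-1}\|\E|x|^2xx'\|$. In the example $K$ may be any number above $2$, and our estimator finds the spike whenever $\tau>\sqrt2$.

\subsection{Earlier Work}

For the mean of a scalar variable, Catoni \cite{Cat} and Lee and Valiant \cite{LV} attained the Gaussian constant assuming only a finite variance. We know of no corresponding result for covariance matrices in operator norm. Minsker \cite{Min} obtains an error of order $\sqrt{K\gamma\log p}$ under our second moment condition. Under $L_4$--$L_2$ norm equivalence, Abdalla and Zhivotovskiy \cite{AZ} and Oliveira and Rico \cite{OR} attain the rate $\sqrt\gamma$, with non-sharp constants. Their results are stronger than ours in other respects: they are dimension-free, hold with exponential confidence, and tolerate contamination. For $S$ itself, Tikhomirov \cite{Tik} obtains the rate $\sqrt\gamma$ from more than four moments and a bound on $\max_k|x_k|$. At exactly four moments his bound loses a logarithmic factor. A guarantee with a non-sharp constant cannot locate a phase transition.

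Sharp constants are known under further structure. Diaconu \cite{Dia} studies the semicircle limit for independent coordinates. Chafa\"i and Tikhomirov \cite{CT} find the edges under proportional growth, assuming that norms of projections of $x$ concentrate. The intrinsic freeness theory \cite{BBvH,BvH,BCSvH} gives sharp edges, and BBP transitions for isotropic noise, in great generality. Its bounds are sharp when the individual summands, and the covariance operator of the entries, are small by logarithmic factors. Neither need hold here. Spike estimation under heteroscedastic noise is treated in \cite{BCLQ}.

Our method draws on several earlier ideas. Following a resolvent through rank-one updates is the barrier method \cite{BSS,SV,CT}. That resolvents are nearly martingales along suitable characteristics is known for Wigner matrices \cite{vSW}. Our weights resemble Catoni's influence function and the Bethe Hessian \cite{SKZ}, which is related to non-backtracking operators \cite{SM}. Tuning the Bethe Hessian separately for each eigenvector appears in \cite{DCT}. Estimating eigenvalues on held-out data appears in \cite{Lam}. The new step is a matrix-valued barrier shift that makes the resolvent an exact martingale, together with a closed estimate for its square.

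\subsection{Our Contributions}

All results assume i.i.d.\ data whose one-dimensional marginals have bounded fourth moments.
\begin{enumerate}
\item \emph{The constant 2.} For general $\Sigma$ and known $K$, a closed-form estimator has error at most $(2+o_P(1))\sqrt{K\gamma}$ (Theorem \ref{thm:op}). The same holds for $S$ if $\max_k|x_k|^2=o_P(\sqrt{np})$ (Corollary \ref{cor:S}).
\item \emph{A distribution-free BBP guarantee.} In model (\ref{spiked}), with bounded $\tau_i$ and $r=o(p)$, spike $i$ is recovered with overlap at least $1-K/\tau_i^2-o_P(1)$. Theorem \ref{thm:overlap} gives a finer bound that adapts to the distribution.
\item \emph{Distribution-agnostic shrinkage.} In the same model, one estimator, which uses $r$ but not $K$, has squared Frobenius risk at most $\gamma(\sum_i\cL_K(\tau_i)+o(r))$. On Gaussian data with bounded $\gamma$ it matches the optimal losses of \cite{DGJ,DF} (Theorem \ref{thm:frob}).
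\item \emph{Optimality.} As $\gamma\to0$, for $K>1$ and $L\ge3K$, no estimator improves the constant $2$. For fixed distinct spikes, none improves the risk $\sum_i\cL_K(\tau_i)$ (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Scope}

The results are asymptotic, and we have not optimized the rates of convergence. We treat the mean as known. In the spiked model we treat only elevated spikes over a known noise level. The upper bounds hold at every aspect ratio, but we claim minimax optimality only as $\gamma\to0$.

\section{The Fourth-Moment Framework}

All limits are taken as $\min(n,p)\to\infty$. The distribution of $x$ may change with $(n,p)$, while $K$ and $L$ stay fixed. Since the sequence of distributions is arbitrary, our statements are uniform over the classes below. For matrices, $o_P(1)$ refers to the operator norm.

\begin{definition}
Let $\cF(L)$ be the class of distributions on $\mathbb R^p$ with $\E\ip xu^4\le L$ for every unit vector $u$. Define the \emph{variance map}
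\[
\cS(A)=p^{-1}\,\E\big[(x'Ax)\,xx'\big].
\]
Let $\cF(K,L)$ be the subclass on which $\cS(I)\preceq KI$.
\end{definition}

By the Cauchy--Schwarz inequality, $\cS(I)\preceq LI$ on $\cF(L)$. For $x\sim\mathcal N(0,\Sigma)$,
\begin{equation}\label{gaussS}
\cS(A)=p^{-1}\big(\tr(A\Sigma)\,\Sigma+2\Sigma A\Sigma\big).
\end{equation}
Thus Gaussian data with $\Sigma$ near $I$ have $\cS(I)$ near $I$.

\begin{definition}\label{def:H}
Put $M=(\log\log p)^{1/3}$, $\beta=1/\log p$, and
\[
\xi_k=(np)^{-1/4}\,x_k\,1\{|x_k|^2\le M\sqrt{np}\}.
\]
Call $k$ \emph{retained} if $|\ip{\xi_j}{\xi_k}|\le\beta$ for all $j<k$. For $z>0$, the \emph{damped covariance} is
\[
H_z=\sum_{k\text{ retained}}\frac{\xi_k\xi_k'}{1+z|\xi_k|^2}.
\]
\end{definition}

Without truncation, pruning and damping, $H_z$ would equal $\gamma^{-1/2}S$. On $\cF(L)$, for unit $u$ and $A\succeq0$,
\begin{equation}\label{xi}
n\E\ip\xi u^4\le\frac Lp,\qquad n\E(\xi'A\xi)\xi\xi'\preceq\cS(A),\qquad 0\preceq\gamma^{-1/2}\Sigma-n\E\xi\xi'\preceq\frac LM I .
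\end{equation}
The last bound uses $1\{|x|^2>M\sqrt{np}\}\le|x|^2/(M\sqrt{np})$.

The form of the damping comes from the Sherman--Morrison formula. If $G=B^{-1}$ and $s=\pm1$, then
\begin{equation}\label{SM}
\Big(B-\frac{s\,yy'}{1+s|y|^2}\Big)^{-1}=G+\frac{s\,Gyy'G}{1-s\,y'(G-I)y}.
\end{equation}
As long as $y'Gy$ is close to $|y|^2$, the update is nearly linear in $yy'$. Its mean then depends only on the covariance. The next lemma shows that this situation persists through the whole sample.

\begin{lemma}\label{lem:key}
Fix $C_0$ and $s\in\{-1,1\}$. Let $M\ge1$ and $1/\log p\le\beta<1$ be any sequences with $M^2/\log(1/\beta)\to0$. Let $\xi_1,\dots,\xi_n$ be i.i.d., with $|\xi|^2\le M$ and $n\E\ip\xi u^4\le C_0/p$ for unit $u$. Define retention as above.

Let $y_k=f(\xi_k)\xi_k$, where $0\le f\le C_0$. If $s=-1$, assume also $|y|^2\le1/2$. Suppose a deterministic matrix $Q$ satisfies
\begin{equation}\label{stable}
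I\preceq Q\preceq C_0I,\qquad Q\succeq I+n\E(y'Qy)yy'.
\end{equation}
Then, on an enlarged probability space, there is a positive definite $G$ such that
\begin{equation}\label{key1}
G^{-1}=I+s\Big(n\E yy'-\sum_{k\ \mathrm{retained}}\frac{y_ky_k'}{1+s|y_k|^2}\Big)+o_P(1).
\end{equation}
Moreover, for each deterministic unit vector $u$ and orthogonal projection $\Pi$ of rank $o(p)$,
\begin{equation}\label{key2}
|Gu|^2\le u'Qu+o_P(1),\qquad |\Pi(G-I)u|=o_P(1).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app}. We derive our upper bounds from it first.

\section{Estimation of a General Covariance}

With $v=K\gamma$, define
\begin{equation}\label{SigK}
\SigHat_K=\sqrt\gamma\,\big(H_{1/\sqrt K}+\sqrt K\,I\big)=\sum_k\frac{x_kx_k'}{n+|x_k|^2/\sqrt v}+\sqrt v\,I .
\end{equation}
The sum runs over the observations that are neither truncated nor pruned.

\begin{theorem}\label{thm:op}
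On $\cF(K,L)$, at any relative rate of growth of $n$ and $p$,
\[
\|\SigHat_K-\Sigma\|\le(2+o_P(1))\sqrt{K\gamma}.
\]
\end{theorem}

\begin{proof}
Let $z=K^{-1/2}$, fix $0<w<z$, and put $Q=(1-w^2K)^{-1}I$. By (\ref{xi}), this $Q$ satisfies (\ref{stable}) whenever $f^2\le w$.

First take $s=1$ and $y=\sqrt w\,\xi$. Since $G\succ0$, (\ref{key1}) and (\ref{xi}) give
\[
H_z\preceq H_w\preceq\gamma^{-1/2}\Sigma+(w^{-1}+o_P(1))I .
\]
Next take $s=-1$ and $f(\xi)^2=w/(1+(z+w)|\xi|^2)$. Then $|y|^2\le1/2$, and
\[
\frac{yy'}{1-|y|^2}=\frac{w\,\xi\xi'}{1+z|\xi|^2},\qquad n\E yy'\succeq w\,n\E\xi\xi'-w(z+w)KI .
\]
Now (\ref{key1}) and (\ref{xi}) give
\[
H_z\succeq\gamma^{-1/2}\Sigma-\big(w^{-1}+(z+w)K+o_P(1)\big)I .
\]
Let $w\uparrow z$. The spectrum of $H_z-\gamma^{-1/2}\Sigma$ lies within $o_P(1)$ of $[-3\sqrt K,\sqrt K]$. Adding $\sqrt K\,I$ centers this interval.
\end{proof}

When no observation is very long, damping is unnecessary. This gives a Bai--Yin bound with dependent coordinates and exactly four moments.

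\begin{corollary}\label{cor:S}
On $\cF(K,L)$, if $\max_k|x_k|^2=o_P(\sqrt{np})$, then $\|S-\Sigma\|\le(2+o_P(1))\sqrt{K\gamma}$.
\end{corollary}

\begin{proof}
Choose $\beta\to0$, with $\beta\ge1/\log p$, so slowly that $n\P(|x|^2>\beta\sqrt{np})\to0$. Let $M=1$, and define $\xi_k$ by truncating at $\beta\sqrt{np}$. Every $k$ is retained, and $\sum_k\xi_k\xi_k'=\gamma^{-1/2}S$ with probability tending to one. By Cauchy--Schwarz,
\[
\|\gamma^{-1/2}\Sigma-n\E\xi\xi'\|\le(L/p)^{1/2}\big(n\P(|x|^2>\beta\sqrt{np})\big)^{1/2}\to0 .
\]
Fix $z<K^{-1/2}$ and take $f(\xi)^2=z/(1-sz|\xi|^2)$. Condition (\ref{stable}) eventually holds with $Q$ a fixed multiple of $I$. Also,
\[
\frac{yy'}{1+s|y|^2}=z\,\xi\xi',\qquad s\,n\E yy'\preceq sz\,n\E\xi\xi'+(z^2K+o(1))I .
\]
Hence (\ref{key1}) gives $s\gamma^{-1/2}(S-\Sigma)\preceq(z^{-1}+zK+o_P(1))I$ for both signs $s$. Let $z\uparrow K^{-1/2}$.
\end{proof}

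\section{Estimation in the Spiked Covariance Model}

In this section, $\Sigma$ has the form (\ref{spiked}), with $1\le r=o(p)$ and $\max_i\tau_i$ bounded. The spikes may be tied or zero, so $r$ is in effect an upper bound on the rank.

\subsection{Recovery of the Spike Directions}

Let $\Pi_z$ be the projection onto the $r$ leading eigenvectors of $H_z$.

\begin{theorem}\label{thm:overlap}
Assume $\cF(L)$. Let $z$ and $Q\succeq I$ be deterministic and bounded, with $Q\succeq I+z^2\cS(Q)$. If $\liminf z\tau_i>1$, then
\[
|\Pi_zu_i|^2\ge\frac1{u_i'Qu_i}-o_P(1).
\]
In particular, on $\cF(K,L)$, if $\liminf z\tau_i>1$ and $\limsup z^2K<1$, then $|\Pi_zu_i|^2\ge1-z^2K-o_P(1)$.
\end{theorem}

The smallest admissible $Q$ is $\sum_{k\ge0}z^{2k}\cS^k(I)$. The best choice of $z$ is just above $1/\tau_i$, which gives the overlap $1-K/\tau_i^2$ on $\cF(K,L)$.

\begin{proof}
Apply Lemma \ref{lem:key} with $s=1$ and $y=\sqrt z\,\xi$. By (\ref{xi}) and (\ref{key1}),
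\[
F:=I+z(\gamma^{-1/2}I-H_z)=G^{-1}-z\Theta+o_P(1).
\]
The projection $\Pi_z$ corresponds to the $r$ smallest eigenvalues of $F$. Since $G^{-1}\succ0$ and $\Theta$ has rank at most $r$, the other eigenvalues of $F$ are at least $-o_P(1)$.

Put $w=Gu_i$ and $\alpha=z\tau_i-1$. Apply (\ref{key2}), with $\Pi$ the projection onto the span of $u_1,\dots,u_r$. This gives
\[
|w|^2\le u_i'Qu_i+o_P(1),\qquad \ip w{u_i}=1+o_P(1),\qquad Fw=-\alpha u_i+o_P(1).
\]
Therefore
\[
\alpha+o_P(1)=-w'Fw\le-w'\Pi_zFw+o_P(1)\le\alpha\,|w|\,|\Pi_zu_i|+o_P(1).
\]
Divide by $\alpha$, which is bounded away from zero. For the last claim, take $Q=(1-z^2K)^{-1}I$.
\end{proof}

\subsection{A Distribution-Agnostic Estimator}

The right value of $z$ depends on the spike, and the overlap depends on the distribution. We need not estimate either. We pool many values of $z$ and measure the covariance on the pooled subspace with fresh data.

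\begin{definition}
Let $b=\lceil(p/r)^{1/10}\rceil$. Hold out $n_0=\lceil n\sqrt{r/p}\,\rceil$ observations, with empirical covariance $S_0$. From the other observations, compute $\Pi_z$ for $z=j/b$, $1\le j\le b^2$. Let $\widehat\Pi$ be the projection onto the sum of their ranges. The \emph{distribution-agnostic estimator} is
\[
\SigHat^a=I+\widehat\Pi(S_0-I)\widehat\Pi .
\]
\end{definition}

\begin{theorem}\label{thm:frob}
\begin{enumerate}
\item[(a)] On $\cF(K,L)$,
\[
\gamma^{-1}\E\|\SigHat^a-\Sigma\|_F^2\le\sum_{i=1}^r\cL_K(\tau_i)+o(r).
\]
\item[(b)] For Gaussian data with $\gamma$ bounded,
\[
\gamma^{-1}\E\|\SigHat^a-\Sigma\|_F^2\le\sum_{i=1}^r\tau_i^2(1-c_i^4)+o(r),\qquad c_i^2=\frac{(1-\tau_i^{-2})_+}{1+\sqrt\gamma/\tau_i}.
\]
\end{enumerate}
\end{theorem}

Here $c_i=0$ when $\tau_i=0$. In (b), $c_i$ is the Gaussian cosine of \cite{Paul}. The bound is the optimal Frobenius loss of \cite{DGJ} under proportional growth, and that of \cite{DF} as $\gamma\to0$. Robustness thus has no asymptotic cost on Gaussian data.

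\begin{proof}
The error is a sum of two terms that are orthogonal in the Frobenius inner product:
\[
\SigHat^a-\Sigma=\widehat\Pi(S_0-\Sigma)\widehat\Pi-\sqrt\gamma\,(\Theta-\widehat\Pi\Theta\widehat\Pi).
\]
The projection $\widehat\Pi$ has rank at most $b^2r$ and is independent of $S_0$. By Minkowski's inequality, the first term has expected squared norm at most
\[
n_0^{-1}\E|\widehat\Pi x|^4\le L(b^2r)^2/n_0=O\big(r\gamma\,(r/p)^{1/10}\big)=o(r\gamma).
\]
For the second,
\[
\|\Theta-\widehat\Pi\Theta\widehat\Pi\|_F^2=\|\Theta\|_F^2-\sum_{i,j}\tau_i\tau_j(u_i'\widehat\Pi u_j)^2\le\sum_i\tau_i^2\big(1-|\widehat\Pi u_i|^4\big).
\]
It remains to bound $|\widehat\Pi u_i|^2$ below along an arbitrary sequence of indices $i$. Passing to a subsequence, assume $\tau_i\to\tau$. Since $n_0=o(n)$, removing the held-out data changes the normalized spikes by a factor $1+o(1)$.

For (a), we may assume $\tau>\sqrt K$. Fix $z_0\in(1/\tau,K^{-1/2})$ and choose grid points $z\to z_0$. Theorem \ref{thm:overlap} gives $|\widehat\Pi u_i|^2\ge1-z_0^2K-o_P(1)$. Let $z_0\downarrow1/\tau$.

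For (b), $\|\Sigma\|$ is bounded, so the distribution lies in some $\cF(L)$. We may assume $\tau>1$. Fix $z_0\in(1/\tau,1)$ and $q>z_0^2/(1-z_0^2)$, and put $Q=I+q\Sigma$. By (\ref{gaussS}) and $r=o(p)$, we have $\cS(Q)\preceq(1+q+o(1))\Sigma$. So $Q$ is eventually admissible for grid points $z\to z_0$, and $u_i'Qu_i=1+q(1+\tau_i\sqrt\gamma)$. Let $z_0\downarrow1/\tau$ and $q\downarrow1/(\tau^2-1)$. Then $1/u_i'Qu_i$ approaches $c_i^2$.
\end{proof}

\section{Lower Bounds as $\gamma\to0$}

The hardest distributions are Gaussian ones with a fraction of the observations erased.

\begin{theorem}\label{thm:lower}
Let $\gamma\to0$, $K>1$ and $L\ge3K$.
\begin{enumerate}
\item[(a)] For every sequence of estimators and every $\varepsilon>0$,
\[
\sup_{\cF(K,L)}\P\big(\|\SigHat-\Sigma\|\ge(2-\varepsilon)\sqrt{K\gamma}\big)\to1 .
\]
\item[(b)] Fix $\tau_1>\dots>\tau_r>0$. With the supremum over distributions in $\cF(K,L)$ that satisfy (\ref{spiked}) for some orthonormal $u_1,\dots,u_r$,
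\[
\inf_{\SigHat}\,\sup\ \gamma^{-1}\E\|\SigHat-\Sigma\|_F^2\to\sum_{i=1}^r\cL_K(\tau_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $K'\in(1,K)$. Let $x=\sqrt{K'}\,\omega g$, where $g\sim\mathcal N(0,\Sigma)$ and $\omega$ is an independent Bernoulli variable with mean $1/K'$. By (\ref{gaussS}), this distribution eventually lies in $\cF(K,L)$ if $\|\Sigma\|\le1+o(1)$. The data amount to $m$ Gaussian observations $g_1,\dots,g_m$. The count $m$ is ancillary, and $m/n\to1/K'$ in probability. We condition on $m$.

(a) Fix $\alpha>0$ and let $m_0=\lceil\alpha n\rceil$. Give $\Sigma^{-1}$ the Wishart prior with $m_0$ degrees of freedom and mean $I$. Then $\Sigma=I+o_P(1)$, so the prior puts mass $1-o(1)$ on our class.

Put $m_1=m_0+m$ and $C=m_1^{-1}(m_0I+\sum_kg_kg_k')$, so that $C=I+o_P(1)$. By conjugacy, $\Sigma=C^{1/2}W^{-1}C^{1/2}$. Here $W=ZZ'/m_1$, and $Z$ is a $p\times m_1$ standard Gaussian matrix independent of the data. Since $W^{-1}=2I-W+O_P(\gamma)$,
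\[
\|\SigHat-\Sigma\|\ge(1-o_P(1))\|W-D\|-O_P(\gamma),
\]
where $D=2I-C^{-1/2}\SigHat C^{-1/2}$ is a function of the data.

Fix $D$. The law of $W$ is invariant under orthogonal conjugation. Averaging $D$ over conjugations and applying Jensen's inequality gives
\[
\E\|W-D\|\ge\E\|W-(p^{-1}\tr D)I\|\ge\tfrac12\E\big(\lambda_{\max}(W)-\lambda_{\min}(W)\big)\ge(2-o(1))\sqrt{p/m_1}.
\]
The last step is the semicircle law \cite{BY}. By the Gaussian Poincar\'e inequality, the variance of $\|W-D\|$ is at most $4\E\|Z\|^2/m_1^2=o(\gamma)$, uniformly in $D$. Hence
\[
\|\SigHat-\Sigma\|\ge(2-o_P(1))\sqrt{\gamma/(\alpha+1/K')}.
\]
Let $\alpha\downarrow0$ and $K'\uparrow K$.

(b) The upper bound is Theorem \ref{thm:frob}. For the lower bound, choose $K'$ different from every $\tau_i^2$, and give $(u_1,\dots,u_r)$ the uniform prior. Put $A=\gamma^{-1/2}(I-\Sigma^{-1})$. Since $\|A-\Theta\|_F\to0$, it suffices to bound the Bayes risk for estimating $A$.

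Let $v_1,\dots,v_p$ be the eigenvectors of $\sum_kg_kg_k'$, with eigenvalues $l_1\ge\dots\ge l_p$. Relative to the prior, the posterior has density proportional to $\exp(\frac12\sqrt\gamma\sum_jl_j\,v_j'Av_j)$. It is invariant under the reflections $v_j\mapsto-v_j$, so the posterior mean of $A$ has the form $\sum_jd_jv_jv_j'$. Pairing $A$ with its conjugate under the exchange of $v_j$ and $v_k$ shows that $d_1\ge\dots\ge d_p\ge0$. The Bayes risk is therefore
\[
\|A\|_F^2-\E\sum_jd_j^2\ \ge\ \|A\|_F^2-\sum_{j\le r}\E(v_j'Av_j)^2-(\tr A)\,\E\,v_{r+1}'Av_{r+1}.
\]

We now use Lemma 3.1 of \cite{DF}. It concerns Gaussian samples of size $m$ with $p/m\to0$, and finitely many decreasing spikes $1+t_i(1+o(1))\sqrt{p/m}$. If the $t_i\ge0$ are distinct and different from $1$, it gives $\ip{u_i}{v_j}^2\to\delta_{ij}(1-t_i^{-2})_+$ for $i,j$ up to the number of spikes. Apply it with $t_i=\tau_i/\sqrt{K'}$ and an extra spike $t_{r+1}=0$. By bounded convergence, the right side above tends to $\sum_i\cL_{K'}(\tau_i)$. Let $K'\uparrow K$.
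\end{proof}

\section{Conclusion}

In the semicircle limit, the minimax problem over a fourth-moment class reduces to the Gaussian problem at sample size $n/K$. The optimal Frobenius risk of \cite{DF} is the exact answer for the whole class, although the leading eigenvectors of $S$ may have to be replaced to attain it. We leave open the minimax constants under proportional growth, depressed spikes, and a version with effective rank in place of $p$.

\appendix
\section{Proof of Lemma \ref{lem:key}}\label{app}

Below, $C$ denotes a constant depending only on $C_0$, and $n,p$ are large.

Let $\nu$ be $n$ times the law of $\xi$. Under integrals, $y=f(\xi)\xi$, so $|y|^2\le CM$. Choose $\sigma^2=C/p$ to bound both $\int\ip\xi u^4d\nu$ and $\int\ip yu^4d\nu$ for unit $u$. For symmetric $A$, define
\[
\cT(A)=\int(y'Ay)\,yy'\,d\nu,\qquad \|A\|_\nu^2=\int(y'Ay)^2\,d\nu .
\]
Then $\|\cdot\|_\nu$ is a Hilbert seminorm. The inequalities of Minkowski and Cauchy--Schwarz give
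\begin{equation}\label{basic}
\|A\|_\nu\le\sigma\|A\|_N,\qquad\Big\|\int h\,yy'\,d\nu\Big\|\le\sigma\|h\|_{L^2(\nu)} .
\end{equation}
By (\ref{stable}), $\cT(I)\preceq\cT(Q)\preceq C_0I$.

We will use the Burkholder--Rosenthal inequality \cite{Bur,MR}. If $Z$ is a compensated sum of jumps with predictable variation $\langle Z\rangle$, then for $q\ge2$,
\begin{equation}\label{BR}
\E\sup|Z|^q\le C_q\Big(\E\langle Z\rangle^{q/2}+\E\sum|\Delta Z|^q\Big).
\end{equation}

\paragraph{Step 1: a resolvent martingale.}
Extend the $\xi_k$ to an infinite i.i.d.\ sequence. Let $\xi_k$ arrive at the $k$-th point $t_k$ of an independent Poisson process of rate $n$. Put $\varepsilon=p^{-1/10}+n^{-1/3}$. Then $t_n=1+O_P(n^{-1/2})$, and $t_n<1+\varepsilon$ with probability tending to one.

We construct $B_t\succ0$ and $G_t=B_t^{-1}$, starting from $B_0=I$. Let $\pi_t(\xi)$ be the indicator that $|\ip\xi{\xi_j}|\le\beta$ for all $t_j<t$. Let $\chi$ be the continuous function equal to $1$ on $[-\frac14,\frac14]$, equal to $0$ outside $(-\frac12,\frac12)$, and linear in between. Set
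\[
\delta=y'(G_{t-}-I)y,\qquad a=\pi_t(\xi)\chi(\delta),\qquad c=(1-s\delta)^{-1}.
\]
An observation arriving at time $t$ is \emph{accepted} with probability $a$. In that case $B$ jumps by $-s\,yy'/(1+s|y|^2)$. By (\ref{SM}), $G$ jumps by $sc\,Gyy'G$.

Where $a>0$, we have $\frac23\le c\le2$ and $y'Gy\le CM$. Jumps preserve positive definiteness, since $G$ increases when $s=1$ and $B$ increases when $s=-1$. H\"older's inequality in the spectral measure of $G$ gives
\begin{equation}\label{holder}
|Gy|^6\le(y'Gy)^2\,y'G^4y\le CM^2\,y'G^4y\qquad\text{where }a>0 .
\end{equation}
Between arrivals, let
\[
\frac{dB}{dt}=sD_t,\qquad D_t=\int ac\,yy'\,d\nu .
\]
The right side is locally Lipschitz in $G$, so the process is well defined while $G$ is bounded. Between arrivals $dG/dt=-sGD_tG$, which exactly compensates the jumps. Thus $G_t-I$ is a compensated sum of jumps.

\paragraph{Step 2: the square of the resolvent.}
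For $t\le1+\varepsilon$, define
\[
A_t=Q-t\,\cT(Q)-\varepsilon tI,\qquad J_t=G_tA_tG_t .
\]
By (\ref{stable}), $(1-C\varepsilon)I\preceq A_t\preceq C_0I$. Hence
\begin{equation}\label{JG}
(1-C\varepsilon)G^2\preceq J\preceq C_0G^2,\qquad\tr G^4\le C\tr J^2 .
\end{equation}
At an accepted arrival, $J$ jumps by
\begin{equation}\label{jump}
\Delta=sc\,\big(Jy(Gy)'+Gy(Jy)'\big)+c^2(y'Jy)\,Gy(Gy)' .
\end{equation}
Let $N_t$ be the compensated sum of these jumps. The motion of $G$ between arrivals cancels the compensator of the first term in (\ref{jump}). So
\begin{equation}\label{Jeq}
J_t=Q+N_t+\int_0^tGRG\,dt',\qquad R=\int ac^2(y'Jy)\,yy'\,d\nu-\cT(Q)-\varepsilon I .
\end{equation}

Let $\vartheta$ be the minimum of $1+\varepsilon$ and the first time at which
\[
\|G_t-I\|_\nu+\|N_t\|_\nu\ge p^{1/4}\qquad\text{or}\qquad\tr J_t^2\ge p/\beta .
\]
Before $\vartheta$, the matrix $G$ is bounded and $\tr G^4\le Cp/\beta$. From now on all processes are stopped at $\vartheta$, and $G-I$ and $N$ are square-integrable martingales.

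We claim that
\begin{equation}\label{JQN}
J_t\preceq Q+N_t\qquad\text{for }t\le\vartheta .
\end{equation}
Put $\eta=\varepsilon/(8C_0)$, and suppose that $J\preceq Q+N+\eta I$ at some time before $\vartheta$. We have $ac^2\le\min(4,1+C|\delta|)$ and $y'Qy\le CM$. Hence (\ref{basic}) gives
\[
R\preceq\big(CM\sigma\|G-I\|_\nu+4\sigma\|N\|_\nu+4C_0\eta-\varepsilon\big)I\preceq\big(CMp^{-1/4}-\varepsilon/2\big)I\preceq0 .
\]
By (\ref{Jeq}), the process $Q+N-J$ is continuous and starts at zero. We have just shown that it is nondecreasing as long as it is at least $-\eta I$. This proves (\ref{JQN}).

From (\ref{JQN}), (\ref{JG}) and (\ref{basic}), before $\vartheta$,
\begin{equation}\label{TG}
\cT(G^2)\preceq C\,\cT(Q+N)\preceq C(C_0+\sigma\|N\|_\nu)I\preceq CI .
\end{equation}
By (\ref{jump}) and (\ref{holder}), an accepted jump satisfies
\[
\|\Delta\|_N^2\le C\big(|Jy|^2|Gy|^2+|Gy|^8\big)\le C|Gy|^2\;y'(J^2+M^2G^4)y .
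\]
Integrating, and using (\ref{TG}) and (\ref{JG}),
\begin{equation}\label{rate}
\int a\|\Delta\|_N^2\,d\nu\le C\tr\big(\cT(G^2)(J^2+M^2G^4)\big)\le CM^2\tr J^2 .
\end{equation}

Since $0\preceq J\preceq Q+N$, we have $\tr J^2\le\|Q+N\|_F^2\le Cp+2\|N\|_F^2$. Doob's inequality and (\ref{rate}) give
\[
\E\sup_{t'\le t}\tr J_{t'}^2\le Cp+CM^2\,\E\int_0^{t\wedge\vartheta}\tr J_{t'}^2\,dt' .
\]
By Gronwall's lemma, $\E\sup\tr J^2\le Ce^{CM^2}p$.

Next apply Doob's inequality in the seminorm $\|\cdot\|_\nu$. By (\ref{basic}), each jump has $\nu$-seminorm at most $\sigma$ times its nuclear norm. For $N$ we use (\ref{rate}). For $G$ we use $\int|Gy|^4d\nu=\tr(G^2\cT(G^2))\le C\tr G^2$. Since $\sigma^2p\le C$,
\[
\E\sup\|N\|_\nu^2+\E\sup\|G-I\|_\nu^2\le Ce^{CM^2}.
\]
Markov's inequality now gives
\[
\P(\vartheta<1+\varepsilon)\le Ce^{CM^2}(\beta+p^{-1/2})\to0 .
\]

\paragraph{Step 3: every retained observation is accepted.}
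The expected number of arrivals up to $\vartheta$ that are retained but not accepted is at most
\begin{equation}\label{rej}
\E\int_0^\vartheta\nu\big(\pi_t=1,\ |\delta|>\tfrac14\big)\,dt .
\end{equation}
We show that this tends to zero.

Fix $\xi$ and $y=f(\xi)\xi$. The martingale $y'(G_t-I)y$ jumps by $sc\ip y{G\tilde y}^2$ at an accepted arrival $\tilde y$. Call the arrival \emph{large} if $|\ip y{G\tilde y}|>(C_0^2+1)\beta$, and \emph{small} otherwise. Split the martingale into the compensated sums of its small and its large jumps. Put
\[
V=\sigma^2\int_0^\vartheta|G_ty|^4\,dt .
\]
The small part has predictable variation at most $4V$, and jumps of size at most $C\beta^2$. By (\ref{BR}) with $q=4$, it ever exceeds $\frac18$ in modulus with probability at most $C(\E V^2+\beta^4\E V)$.

Until a large arrival occurs, the large part consists of its compensator alone. Its modulus is then at most $C\beta^{-2}V$. This exceeds $\frac18$ with probability at most $C\beta^{-4}\E V^2$.

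Finally, if $\pi_t(\xi)=1$, every earlier arrival has $|\ip y{\tilde y}|\le C_0^2\beta$. A large one must then satisfy $|y'(G-I)\tilde y|>\beta$. Write $Z_t(y,\tilde y)=y'(G_t-I)\tilde y$. Combining the three cases, (\ref{rej}) is at most
\begin{equation}\label{three}
C\beta^4\,\E\int V\,d\nu+C\beta^{-4}\,\E\int V^2\,d\nu+C\beta^{-6}\iint\E\sup_t|Z_t(y,\tilde y)|^6\,d\nu\,d\nu .
\end{equation}

To bound these terms, use $|Gy|^4\le CM\,y'G^4y$, together with (\ref{basic}) and (\ref{TG}). Before $\vartheta$,
\begin{gather*}
\int|Gy|^4d\nu\le\frac{Cp}\beta,\qquad\int|Gy|^6d\nu\le CM\tr\big(G^4\cT(G^2)\big)\le\frac{CMp}\beta,\\
\int(y'G^4y)^2d\nu\le\sigma^2(\tr G^4)^2\le\frac{Cp}{\beta^2}.
\end{gather*}
It follows that $\int V\,d\nu\le C/\beta$ and $\int V^2d\nu\le CM^2/(\beta^2p)$.

The martingale $Z$ jumps by $sc\ip y{Gw}\ip{\tilde y}{Gw}$ at an accepted arrival $w$. Its predictable variation is at most $4\sigma^2\int_0^\vartheta|Gy|^2|G\tilde y|^2dt$. By Jensen's inequality,
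\[
\iint\langle Z\rangle^3\,d\nu\,d\nu\le C\sigma^6(Mp/\beta)^2\le CM^2/(\beta^2p).
\]
For fixed $w$, we have $\int\ip y{Gw}^6d\nu\le CM\sigma^2|Gw|^6$. By (\ref{holder}), accepted arrivals satisfy $|Gw|^{12}\le CM^4(w'G^4w)^2$. Therefore
\[
\iint\E\sum|\Delta Z|^6\,d\nu\,d\nu\le CM^2\sigma^4\cdot M^4\cdot p/\beta^2\le CM^6/(\beta^2p).
\]
By (\ref{BR}) with $q=6$, the sum (\ref{three}) is at most $C\beta^3+CM^6\beta^{-8}/p$. This tends to zero.

\paragraph{Step 4: proof of (\ref{key1}).}
Put $G=G_{t_n}$ if $t_n<\vartheta$, and $G=I$ otherwise. By Steps 1--3, with probability tending to one,
\[
G^{-1}=I+s\Big(\int_0^{t_n}D_t\,dt-\sum_{k\le n\text{ retained}}\frac{y_ky_k'}{1+s|y_k|^2}\Big).
\]
We have $|ac-1|\le C|\delta|+1\{\pi_t=0\}$. So (\ref{basic}) gives
\[
\|D_t-n\E yy'\|\le C\sigma\big(\|G_{t-}-I\|_\nu+\nu(\pi_t=0)^{1/2}\big).
\]
The first term is $O(p^{-1/4})$. For the second, a union bound gives
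\[
\nu(\pi_t=0)\le\beta^{-4}\sigma^2\sum_{t_j<1+\varepsilon}|\xi_j|^4 .
\]
Since $\int|\xi|^4d\nu\le\sigma^2p^2$, the right side has expectation at most $C\beta^{-4}$. Thus $D_t=n\E yy'+o_P(1)$, uniformly in $t<\vartheta$.

Finally, $\|n\E yy'\|\le\sigma\sqrt n$ by (\ref{basic}). Hence $|t_n-1|\,\|n\E yy'\|=O_P(p^{-1/2})$, and (\ref{key1}) follows.

\paragraph{Step 5: proof of (\ref{key2}).}
Let $\vartheta'$ be the minimum of $\vartheta$ and the first time that $u'N_tu\ge1$. Before $\vartheta'$, both $u'Ju$ and $|Gu|^2$ are at most $C$, by (\ref{JQN}) and (\ref{JG}). Also,
\[
|Ju|^2\le\|J\|\,u'Ju\le C\sqrt{p/\beta},
\]
and where $a>0$,
\[
(y'Jy)^2\le C\|G\|^2(y'Gy)^2\le CM^2\sqrt{p/\beta}.
\]
By (\ref{jump}), the predictable variation of $u'Nu$ therefore grows at rate at most
\[
C\sigma^2\Big(|Ju|^2|Gu|^2+M^2\sqrt{p/\beta}\,|Gu|^4\Big)\le CM^2(\beta p)^{-1/2}\to0 .
\]
Hence $\sup_{t\le\vartheta'}|u'N_tu|=o_P(1)$, and $\vartheta'=\vartheta$ with probability tending to one. The first claim in (\ref{key2}) now follows from (\ref{JQN}) and (\ref{JG}).

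The vector martingale $\Pi(G-I)u$ jumps by $sc\ip y{Gu}\,\Pi Gy$. Before $\vartheta'$, the squared lengths of its jumps accumulate at rate at most
\[
4\int\ip y{Gu}^2\,(y'G\Pi Gy)\,d\nu\le4\sigma^2|Gu|^2\tr(\Pi G^2)\le C\sigma^2\tr(\Pi J).
\]
By (\ref{JQN}) and the martingale property of $N$, we have $\E\tr(\Pi J_{t\wedge\vartheta'})\le C_0\operatorname{rank}\Pi$. Doob's inequality gives
\[
\E\sup_{t\le\vartheta'}|\Pi(G_t-I)u|^2\le C\operatorname{rank}(\Pi)/p\to0 .
\]
This completes the proof. \qed

\end{document}
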